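\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\newtheorem{thm}{Theorem}[section]
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}
\newtheorem{remark}[thm]{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\br}{\mathbf{r}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\fm}{\mathfrak{m}}
\newcommand{\fb}{\mathfrak{b}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\dv}{div}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\Opt}{Opt}

\title{\bf NP-hardness and the size of dual variational formulations for a non-linear model of plates}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

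\begin{abstract}
We prove that the clamped Kirchhoff--Love (von K\'arm\'an) plate has no tractable dual principle that is accurate for all loads. The plate is fixed, homogeneous and isotropic, and only the load varies.

We first show that in-plane loads of polynomial size make the plate reproduce any finite system of coupled quartic oscillators. It follows that its minimum energy is NP-hard to compute, and that the energy released by buckling is NP-hard to approximate within any factor below $3$. Next, with no complexity assumption, we show that a semidefinite dual formulation with error at most $1$ for all loads of size $K$ needs matrices of order $\exp(K^c)$. The complementary energy principle itself can overestimate the released energy by any factor below $3$.

The last section concerns all the critical points. Every finitely determined singularity occurs, and the Morse relations are the only restrictions on the numbers of equilibria of each index.
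\end{abstract}

\section{Introduction}

The concave dual principles for the non-linear plate give the global minimum of the energy when the membrane stress of an equilibrium passes a positivity test. We ask whether a better principle, still usable for computation, could work for every load. The answer is negative.

We begin with the primal problem. Let $\Omega\subset\R^2$ be a bounded connected Lipschitz open set, with $0\in\Omega$. The displacement of the clamped plate is
$$u=(v,w)\in U=W_0^{1,2}(\Omega;\R^2)\times W_0^{2,2}(\Omega),$$
where $v$ is the in-plane part and $w$ the deflection. Write $e(v)$ for the symmetric gradient and $\odot$ for the symmetrized tensor product. The membrane strain and the constitutive tensor are
$$\gamma(u)=e(v)+\tfrac12\nabla w\otimes\nabla w,\qquad H\gamma=(1-\nu)\gamma+\nu(\tr\gamma)I,$$
with a fixed Poisson ratio $\nu\in(-1,1)$. Put $(\gamma,\gamma')_H=\int_\Omega H\gamma:\gamma'$. For a load $f=(P_1,P_2,P)\in L^2(\Omega;\R^3)$ the potential energy is
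\begin{equation}\label{J}
J_f(u)=\frac12\|\gamma(u)\|_H^2+\frac12\int_\Omega|D^2w|^2-\langle u,f\rangle_{L^2}.
\end{equation}
This is the functional of \cite{B19} for a homogeneous isotropic material. The thickness $h$ has been removed by the substitution $(v,w)\to(h^2v/12,\,hw/\sqrt{12})$ and a choice of units. A load is \emph{in-plane} if $P=0$. We set
$$\cE(f)=\min_UJ_f,\qquad \cE_0(f)=\min_vJ_f(v,0),\qquad \cB(f)=\cE_0(f)-\cE(f).$$
For an in-plane load, $\cB(f)$ is the energy released by buckling. The complementary energy principle is the lower bound $\cD(f)\le\cE(f)$, where
\begin{equation}\label{dual}
\begin{gathered}
\cD(f)=\sup_{N}\inf_{u\in U}\mathcal L_f(u,N),\\
\mathcal L_f(u,N)=\int_\Omega\Big(N:\gamma(u)-\frac12H^{-1}N:N+\frac12|D^2w|^2\Big)-\langle u,f\rangle_{L^2},
\end{gathered}
\end{equation}
and $N$ runs over the symmetric tensor fields in $L^2$.

The main results are Theorem \ref{NP}, on the NP-hardness of $\cE$ and $\cB$, and Theorem \ref{SDP}, on the size of semidefinite dual formulations. Theorem \ref{gap} bounds the worst gap of \eqref{dual} from below, and Theorem \ref{univ} describes the possible sets of equilibria. All four rest on Theorem \ref{real}.

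We shall eliminate $v$ in the usual way. Let $v^0\in W_0^{1,2}$ solve $-\dv He(v^0)=(P_1,P_2)$. Let $\Pi$ be the $H$-orthogonal projection onto the orthogonal complement of $\{e(v):v\in W_0^{1,2}\}$, a subspace that is closed by Korn's inequality. Completing the square gives
\begin{equation}\label{split}
J_f(v,w)=\cE_0(f)+F(w)+\tfrac12\|e(v-v_w)\|_H^2,
\end{equation}
where $v_w$ is a continuous quadratic polynomial in $w$, and
\begin{align*}
F(w)&=\tfrac12\cA(w,w)+\tfrac14\cQ(w,w,w,w)-\langle P,w\rangle_{L^2},\\
\cA(w_1,w_2)&=\int_\Omega\big(D^2w_1:D^2w_2+He(v^0)\nabla w_1\cdot\nabla w_2\big),\\
\cQ(w_1,w_2,w_3,w_4)&=\tfrac12\big(\Pi(\nabla w_1\odot\nabla w_2),\Pi(\nabla w_3\odot\nabla w_4)\big)_H .
\end{align*}
From $\Pi I=I$ and Ladyzhenskaya's inequality $\|\nabla w\|_4^2\le C\|\nabla w\|_2\|D^2w\|_2$ we get
\begin{equation}\label{coer}
\cQ(w,w,w,w)\ge c\|\nabla w\|_2^4,\qquad \cA(w,w)\ge\tfrac12\|D^2w\|_2^2-C_f\|\nabla w\|_2^2 .
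\end{equation}
So $F$ is coercive, and the direct method shows that the minima above exist.

Points of the plane are written $\br$, with $r=|\br|$. Unless another dependence is indicated, the positive constants $c,C$ depend only on $\Omega$ and $\nu$. They may change from line to line.

\begin{remark}[Earlier work]
Complementary energy principles for this model go back to Bielski and Telega \cite{BT,T} and Gao \cite{G}. Botelho \cite{B19,B21} gave dual and primal dual formulations that allow compressive stresses, and pointed to their concavity as an advantage for computation. The first chain of inequalities in the proof of \cite[Theorem 2.1]{B19} bounds his dual functional by $\cD(f)$. For a class of elastic energies without a bending term, exact semidefinite relaxations are obtained in \cite{HKKS}. The survey \cite{GRL} connects non-convex mechanics with NP-hardness through finite dimensional problems whose coefficients are free. We know of no earlier hardness proof, or lower bound on the size of a dual formulation, for a fixed elastic continuum with the load as its only input.

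Several ideas come from other subjects. The interaction matrix of distant wells is that of Helffer and Sj\"ostrand \cite{HS}. Colin de Verdi\`ere \cite{CdV} found non-negative operators with large kernels on triangular lattices. Schuch and Verstraete \cite{SV} encoded hard problems in the external fields of a fixed quantum system. Plummer and Nelson \cite{PN} described buckled impurities in a sheet as antiferromagnetic spins. Section 6 applies the factorization method of \cite{Y,GPT} and the lower bound of Lee, Raghavendra and Steurer \cite{LRS}. The number $3$ comes from the $\ell_4$ Grothendieck problem \cite{KNS,GRSW}. Section 7 is in the spirit of the realization theorems of \cite{P,DC}, and uses approximation by ridge functions as in \cite{LLPS}.
\end{remark}

\section{A localized buckling mode}

Our building block is a compressed ring in an infinite plate under unit tension. Let $\mathcal H$ be the Hilbert space of functions $w\in W^{2,2}_{loc}(\R^2)$, modulo constants, for which
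$$\|w\|^2=(w,w)=\int_{\R^2}\big(|D^2w|^2+|\nabla w|^2\big)<\infty .$$
We write $\|w\|^2_{B_\rho}$ for the same integral over the disc $B_\rho$. The modified Bessel functions are denoted by $K_0,K_1,I_1$.

\begin{thm}\label{unit}
There are $\rho>0$, $c_1\in(0,1)$, $b_0\ne0$, a field $\eta\in C_c^\infty(B_\rho;\R^2)$ and a smooth radial function $\phi$ with $\|\phi\|=1$, such that, with
$$\fm(w_1,w_2)=-\int_{\R^2}He(\eta)\nabla w_1\cdot\nabla w_2,$$
the following hold.
\begin{enumerate}
\item $\fm(\phi,w)=(\phi,w)$ for all $w\in\mathcal H$.
\item $\phi=b_0K_0(r)$ for $r\ge\rho$.
\item $\fm(w,w)-\fm(\phi,w)^2\le(1-c_1)\|w\|_{B_\rho}^2$ for all $w\in W^{2,2}(B_\rho)$.
\end{enumerate}
\end{thm}

\begin{proof}
Choose an integer $l$ with $c_0:=\frac12\big(1-|\nu|(1+\pi^2/l^2)\big)>0$. Choose $\zeta\in C_c^\infty(\R)$ with $|\zeta'|\le1$ and $\zeta'=-1$ on $[0,l]$. We take $\eta=\lambda\,\zeta(r-R)\,\br/r$, where $R$ is a large integer. In polar coordinates $(r,\vartheta)$ the stress $I+He(\eta)$ is diagonal, with entries
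$$N_r=1+\lambda(\zeta'+\nu\zeta/r),\qquad N_\vartheta=1+\lambda(\nu\zeta'+\zeta/r).$$
Here $\zeta$ and $\zeta'$ are evaluated at $r-R$. Put $q(w)=\|w\|^2-\fm(w,w)$.

\emph{Radial functions.} If $w$ is radial and $\psi=w'$, then $q(w)=2\pi q_0(\psi)$, where
$$q_0(\psi)=\int_0^\infty\big(\psi'^2+\psi^2/r^2+N_r\psi^2\big)\,r\,dr .$$
Define $\lambda$ by
$$\frac1\lambda=\sup_\psi\frac{-\int(\zeta'+\nu\zeta/r)\psi^2\,r\,dr}{\int(\psi'^2+\psi^2/r^2+\psi^2)\,r\,dr}.$$
Testing with $\sin(\pi(r-R)/l)$ on $[R,R+l]$ gives $0<\lambda\le1+\pi^2/l^2+o(1)$ as $R\to\infty$. Let $r_0=\sqrt{6/c_0}$. Fix $R$ so large that $N_\vartheta\ge c_0$ everywhere and $\eta=0$ for $r\le r_0e^\pi$.

By the choice of $\lambda$ we have $q_0\ge0$. The numerator above is weakly continuous, so the supremum is attained. A null function of $q_0$ solves
\begin{equation}\label{ode}
\psi''+\psi'/r-\psi/r^2=N_r\psi .
\end{equation}
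Having finite energy, it is a multiple of $I_1$ near $0$ and of $K_1$ near infinity. Hence the null space is a line. For $\psi\neq 0$ in it, $\phi=-\int_r^\infty\psi$ is smooth on $\R^2$ and is a non-zero multiple of $K_0$ for large $r$. We normalize it by $\|\phi\|=1$.

\emph{Other angular modes.} Let $w=y(r)\cos k\vartheta$ or $y(r)\sin k\vartheta$, with $k\ge1$. Put $\psi=y'$, $s=y'/r$ and $t=y/r^2$. Then
$$q(w)=\pi\int_0^\infty\big(\psi'^2+N_r\psi^2+2k^2(s-t)^2+(s-k^2t)^2+k^2N_\vartheta r^2t^2\big)\,r\,dr .$$
The last three terms are non-negative. For $r\ge r_0$ their sum is at least $2(s-t)^2+6t^2\ge\frac32s^2$. Let $\omega(r)$ be $\frac12\log(r/r_0)$ truncated to the range $[0,\pi/2]$. We have
$$\psi'^2=\big((\psi\sin\omega)'\big)^2+\big((\psi\cos\omega)'\big)^2-\omega'^2\psi^2,\qquad \omega'^2\le\frac{1_{r\ge r_0}}{4r^2},$$
and $N_r=1$ wherever $\cos\omega\ne0$. Therefore
$$\frac{q(w)}\pi\ge q_0(\psi\sin\omega)+\int_0^\infty\Big(\cos^2\omega+\frac{1_{r\ge r_0}}{4r^2}\Big)\psi^2\,r\,dr\ge0 .$$
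If $q(w)=0$, then $\psi=0$, and the term containing $N_\vartheta$ gives $y=0$.

The angular modes are orthogonal for $q$. Thus $q\ge0$ on $\mathcal H$, with null space $\R\phi$. This proves item 1, and item 2 for all large $\rho$.

\emph{Localization.} The form $\fm$ is compact on $\mathcal H$, and its largest eigenvalue $1$ is simple. So there is $c_1\in(0,\frac12)$ with
$$\fm'(w):=\fm(w,w)-\fm(\phi,w)^2\le(1-2c_1)\|w\|^2\qquad(w\in\mathcal H).$$
Suppose that item 3 fails along a sequence $\rho_j\to\infty$. Then there are $w_j$ with $\|w_j\|_{B_{\rho_j}}=1$ and $\fm'(w_j)>1-c_1$. After subtracting constants, a subsequence converges weakly in $W^{2,2}_{loc}$ to some $w$ with $\|w\|\le1$. Rellich's theorem gives $\fm'(w)\ge1-c_1$, a contradiction.
\end{proof}

\section{Arrays of buckling modes}

For a symmetric $n\times n$ matrix $A$ and $p\in\R^n$, let
$$g_{A,p}(x)=\frac12Ax\cdot x+\frac14\sum_{i=1}^nx_i^4-p\cdot x .$$
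The next definition says that, in suitable linear coordinates on the whole space of deflections, $F$ is close to a multiple of $g_{A,p}(x)+\frac12\|z\|_Z^2$.

\begin{defn}\label{def}
An in-plane load \emph{$\delta$-realizes $A$ with factor $a>0$} if there are a Hilbert space $Z$, a linear isomorphism $T:\R^n\times Z\to W_0^{2,2}(\Omega)$ and $P^1,\dots,P^n\in C_c^\infty(\Omega)$ such that $a\langle P^i,T(x,z)\rangle_{L^2}=x_i$ and
\begin{align*}
\big|a\cA(T\xi^1,T\xi^2)-Ax^1\cdot x^2-(z^1,z^2)_Z\big|&\le\delta,\\
\Big|a\cQ(T\xi^1,T\xi^2,T\xi^3,T\xi^4)-\sum_ix_i^1x_i^2x_i^3x_i^4\Big|&\le\delta
\end{align*}
for all $\xi^j=(x^j,z^j)$ in the unit ball of $\R^n\times Z$. It does so \emph{robustly} if the same $a,Z,T,P^i$ serve for every in-plane load within $L^2$ distance $1$ of it.
\end{defn}

Let $\mathbb T$ be the triangular lattice, whose point $(j,k)\in\mathbb Z^2$ is located at $j+ke^{i\pi/3}$. Two points are adjacent if their distance is $1$. All other pairs of distinct points are at distance at least $\sqrt3$.

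\begin{thm}\label{lattice}
Let $M\ge2$. Let $S\subset\mathbb T\cap B_M$ have adjacency matrix $A_S$, and let $d\in\R^S$ satisfy $|d_i|\le M$. For every integer $L\ge C\log M$ there is an in-plane load in $C_c^\infty$ that robustly $e^{-L/4}$-realizes $A_S+\diag d$, with a factor $C^{-L}\le a\le e^{-L}$. This load and the functions $P^i$ have $C^1$ norm at most $C^L$.
\end{thm}

\begin{proof}
Put
$$s=8^L,\qquad \epsilon=2\pi b_0^2K_0(L)\asymp L^{-1/2}e^{-L},$$
so that $(s\epsilon)^{-1}\le Ce^{-L}$. The substitution $w(\br)=\tilde w(s\br)$, $v(\br)=s\tilde v(s\br)$ turns \eqref{J} into $s^2$ times the same functional on $\Omega_s=s\Omega$, with rescaled loads. We work on $\Omega_s$ and drop the tildes. We regard $W_0^{2,2}(\Omega_s)$ as a subspace of $\mathcal H$. By Ladyzhenskaya's inequality, $\cQ$ is bounded independently of $s$.

Let $\br_i=Li$ for $i\in S$, and let $\eta_i,\phi_i,\fm_i$ be the translates of $\eta,\phi,\fm$ to $\br_i$. The lower bound on $L$ ensures that $L>2\rho$, and that the discs of radius $3L+1$ about the $\br_i$ lie in $B_{\sqrt s}\subset\Omega_s$.

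\emph{Step 1: the load.} Take $\chi\in C_c^\infty(\Omega_s)$ equal to $1$ at distance at least $s^{-2}$ from the boundary, with $|D^j\chi|\le Cs^{2j}$ for $0\le j\le3$. The load is $-\dv He(v^0)$, where
\begin{equation}\label{load}
v^0=\frac{\chi\,\br}{1+\nu}+\sum_{i\in S}(1-\epsilon d_i)\,\eta_i .
\end{equation}
The stress of the first term is $I$ outside the boundary layer, and is $O(s^3)$ inside it. By Hardy's inequality, whose constant is invariant under dilations, the integral of $|\nabla w|^2$ over the layer is at most $Cs^{-4}\|w\|^2$. So, in the norm of bilinear forms,
\begin{equation}\label{Aq}
\cA=q+\epsilon\sum_id_i\fm_i+O(1/s),\qquad\text{where } q=(\cdot,\cdot)-\sum_i\fm_i .
\end{equation}
A change of the original load by at most $1$ in $L^2(\Omega)$ changes $e(v^0)$ by at most $C$ in $L^2(\Omega)$. After rescaling, this change is at most $C/s$ in $L^2(\Omega_s)$, so \eqref{Aq} still holds. Since the load enters the estimates below only through \eqref{Aq}, the realization will be robust.

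\emph{Step 2: the quadratic part.} Let $\ell_i(w)=\fm_i(\phi_i,w)$ and
$$Z=\{z\in W_0^{2,2}(\Omega_s):\ell_i(z)=0\text{ for all }i\in S\}.$$
Adding item 3 of Theorem \ref{unit} over the disjoint discs of radius $\rho$ about the $\br_i$ gives $c_1\|z\|^2\le q(z,z)\le C\|z\|^2$ on $Z$. We give $Z$ the inner product $q$.

By item 1, $q(\phi_i,w)=-\sum_{k\ne i}\fm_k(\phi_i,w)$. By item 2, $|\nabla\phi_i|\le C\epsilon$ on the support of $\eta_k$ when $k\ne i$. Since $|S|\le CM^2$,
\begin{equation}\label{res}
|q(\phi_i,w)|\le CM^2\epsilon\|w\|,\qquad q(\phi_i,\phi_i)=O(M^2\epsilon^2),
\end{equation}
and for $i\ne j$,
$$q(\phi_i,\phi_j)=-\fm_j(\phi_j,\phi_i)+O(M^2\epsilon^2)=-(\phi_j,\phi_i)+O(M^2\epsilon^2).$$
By item 1, the function $(\Delta^2-\Delta)\phi_j$ vanishes outside the support of $\eta_j$. On that support $\phi_i=b_0K_0(|\br-\br_i|)$. As $K_0/2\pi$ is the fundamental solution of $1-\Delta$,
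$$-(\phi_j,\phi_i)=b_0\int K_0(|\br-\br_i|)\,(1-\Delta)\Delta\phi_j=2\pi b_0\,\Delta\phi_j(\br_i)=2\pi b_0^2K_0(|\br_i-\br_j|).$$
This equals $\epsilon$ for adjacent sites. For other pairs it is at most $\epsilon e^{-(\sqrt3-1)L}$, because $e^rK_0(r)$ decreases. Hence, for all $i,j\in S$,
\begin{equation}\label{int}
\epsilon^{-1}q(\phi_i,\phi_j)=(A_S)_{ij}+O(M^2e^{-L/2}).
\end{equation}

Let $\hat\phi$ be $\phi$ cut off radially between $r=3L$ and $r=3L+1$, and let $\hat\phi_i$ be its translates. Since $\|\hat\phi-\phi\|\le Ce^{-3L}$, the estimates \eqref{res} and \eqref{int} hold for the $\hat\phi_i$. Moreover,
\begin{equation}\label{site}
\fm_k(\hat\phi_i,\hat\phi_j)=\delta_{ik}\delta_{jk}+O(\epsilon),\qquad \ell_i(\hat\phi_j)=\delta_{ij}+O(\epsilon).
\end{equation}

\emph{Step 3: the quartic part.} We have $|\nabla\hat\phi|\le Ce^{-r}$, and so $\|\nabla\hat\phi_i\odot\nabla\hat\phi_j\|_2\le Ce^{-L/2}$ for $i\ne j$. To treat $i=j$, put $\theta(r)=\int_r^\infty\hat\phi'(t)^2\,dt/t$, with translates $\theta_i$. Then
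$$\nabla\hat\phi\otimes\nabla\hat\phi=\theta I-e(\theta\,\br),\qquad\text{so}\qquad \Pi(\nabla\hat\phi_i\otimes\nabla\hat\phi_i)=\Pi(\theta_iI).$$
Let $\Gamma_i$ be the logarithmic potential with $\Delta\Gamma_i=\theta_i$, and let $\gamma_i=\theta_iI-(1+\nu)D^2\Gamma_i$. The field $H\gamma_i=(1-\nu^2)(\theta_iI-D^2\Gamma_i)$ is divergence free, so $\Pi\gamma_i=\gamma_i$.

Fix $\chi_0\in C_c^\infty(\Omega)$ equal to $1$ near $0$. Then $\Pi D^2\Gamma_i=\Pi e\big((1-\chi_0(\br/s))\nabla\Gamma_i\big)$. The strain on the right is $O(s^{-2})$ pointwise, hence $O(1/s)$ in $L^2(\Omega_s)$. It follows that
$$\big(\Pi(\theta_iI),\Pi(\theta_jI)\big)_H=(\gamma_i,\theta_jI)_H+O(1/s)=(1-\nu^2)\int\theta_i\theta_j+O(1/s).$$
Let $\kappa=\frac12(1-\nu^2)\int_{\R^2}\big(\int_r^\infty\phi'(t)^2\,dt/t\big)^2>0$. Using $\theta\le Ce^{-2r}$, we conclude that
\begin{equation}\label{quart}
\cQ(\hat\phi_i,\hat\phi_j,\hat\phi_k,\hat\phi_l)=\kappa\,\delta_{ij}\delta_{jk}\delta_{kl}+O(e^{-L/2}).
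\end{equation}

\emph{Step 4: the coordinates.} Define
$$T(x,z)=\sqrt{\epsilon/\kappa}\,\Big(\sum_ix_i\hat\phi_i+\sqrt\epsilon\,z\Big).$$
By \eqref{site}, the matrix $(\ell_i(\hat\phi_j))$ has an inverse of norm at most $2$. So $T$ is an isomorphism, and each $x_i$ is a linear combination of the numbers $\ell_j(T(x,z))$. Each $\ell_j$ is the $L^2$ product with the test function $\dv(He(\eta_j)\nabla\phi_j)$. This provides the $P^i$.

Now multiply $\cA$ and $\cQ$ by $\kappa/\epsilon^2$ and insert \eqref{Aq}--\eqref{quart}. The term $q(z^1,z^2)$ appears with coefficient $1$. Every other term containing some $z^j$ is at most $M^C(\sqrt\epsilon+(s\epsilon)^{-1})$; for the mixed terms of $q$ this uses \eqref{res}. The remaining terms give $(A_S+\diag d)x^1\cdot x^2$ and $\sum_ix_i^1x_i^2x_i^3x_i^4$. The total error is at most $M^Ce^{-L/2}\le e^{-L/4}$.

On the original domain the factor is $a=\kappa(s\epsilon)^{-2}$. The bounds on $a$ and on the $C^1$ norms follow from the formulas above.
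\end{proof}

\section{The realization of an arbitrary quartic model}

Theorem \ref{lattice} produces only planar couplings, all equal to $1$. We now obtain every matrix from them, at polynomial cost.

\begin{thm}\label{real}
Let $M\ge2$, $n\le M$, and let $A$ be a symmetric $n\times n$ matrix with $|A_{kl}|\le M$. There is an in-plane load in $C_c^\infty$ that robustly $M^{-1}$-realizes $A$, with a factor $M^{-C}\le a\le M^{-1}$. This load and the functions $P^i$ have $C^1$ norm at most $M^C$.

Suppose in addition that $\Omega=(-\frac12,\frac12)^2$ and that $\nu$ and $A$ are rational. Then $a$, and the values of the load, $v^0$ and $\nabla v^0$ at a rational point, can be computed within $\varepsilon$ in time polynomial in $M$, $1/\varepsilon$ and the length of the input.
\end{thm}

\begin{proof}
\emph{Step 1: the array.} A \emph{tile} consists of eleven points of $\mathbb T$: the centre $(0,0)$, the rim
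$$(1,0),\ (0,1),\ (-1,1),\ (-1,0),\ (0,-1),\ (1,-1),$$
numbered $1,\dots,6$ in this order, and the stubs $(2,0),(0,2),(-2,2),(2,-2)$. Inside the tile, each stub is adjacent to one point only, namely rim point $1,2,3,6$ respectively. Let $S$ be the union of the translates of the tile by
$$k(5,-2)+l(-2,5),\qquad 1\le k,l\le n .$$

A tile lies in a closed disc of radius $2$, and the vector $k(5,-2)+l(-2,5)$ has squared length $19k^2+19l^2-11kl$. This exceeds $25$ when $|k|+|l|\ge2$. So only consecutive tiles of a row or a column can touch. A comparison of first coordinates shows that tiles $(k,l)$ and $(k+1,l)$ are disjoint and are joined by exactly one edge, from stub $(2,0)$ to stub $(-2,2)$. Symmetrically, tiles $(k,l)$ and $(k,l+1)$ are joined by exactly one edge, from stub $(0,2)$ to stub $(2,-2)$. We call the stub $(-2,2)$ of tile $(1,l)$ the $l$-th \emph{terminal}.

\emph{Step 2: a form with an $n$-dimensional kernel.} Let $0<\alpha<1$. For $y\in\R^S$, let $\fb(y)$ be the sum of the following squares:
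\begin{itemize}
\item $(y_j+y_{j+1}+y_c/2)^2$ for each tile and each $j$ modulo $6$, where $y_j$ are the rim values and $y_c$ is the central value;
\item $y_c^2$ for each tile $(k,k)$;
\item $(\alpha y_i+y_j/\alpha)^2$ for each edge joining a terminal $i$ to its rim point $j$;
\item $(y_i+y_j)^2$ for every other edge $\{i,j\}$ that contains a stub.
\end{itemize}
On expanding, every edge of $S$ receives the term $2y_iy_j$, and no other mixed term appears. So the matrix of $\fb$ is $A_S$ plus a diagonal matrix.

The squares of the first kind vanish exactly when, in each tile, the odd rim points have a common value $y'$, the even ones have a common value $y''$, and $y_c=-2(y'+y'')$. The connecting edges pass $y'$ along a row and $y''$ along a column, with a change of sign from one tile to the next. In the tiles $(k,k)$ we must have $y''=-y'$. Hence for each $x\in\R^n$ there is exactly one null vector $Xx$ of $\fb$ with terminal values $x$. In tile $(k,l)$ it has
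\begin{equation}\label{centre}
y'=(-1)^k\alpha^2x_l,\qquad y''=-(-1)^l\alpha^2x_k,\qquad y_c=2\alpha^2\big((-1)^lx_k-(-1)^kx_l\big).
\end{equation}
All its non-terminal entries are at most $4\alpha^2|x|$ in absolute value.

Let $Y\subset\R^S$ consist of the vectors that vanish at the terminals, so that $\R^S=X\R^n\oplus Y$. For $y\in Y$, each linear form squared in $\fb$ has absolute value at most $\fb(y)^{1/2}$. In particular $|y_j-y_{j+2}|\le2\fb(y)^{1/2}$ on each rim. Follow the rows from the terminals, then the columns from the diagonal, and then pass to the centres and the remaining stubs. This bounds every entry of $y$ by $Cn\,\fb(y)^{1/2}$. Thus
\begin{equation}\label{prop}
|y|\le Cn^2\,\fb(y)^{1/2}\qquad(y\in Y).
\end{equation}

\emph{Step 3: prescribing the matrix.} By \eqref{centre}, for $k\ne l$,
$$x_kx_l=(-1)^{k+l}\Big(\frac{x_k^2+x_l^2}2-\frac{y_c^2}{8\alpha^4}\Big).$$
So there are explicit numbers $d_i'$, with $|d_i'|\le CM^2\alpha^{-4}$, such that
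$$\sum_{i\in S}d_i'\,(Xx)_i^2=Ax\cdot x .$$
For $0<t<1$, apply Theorem \ref{lattice} to the matrix of $\fb(y)+t\sum_id_i'y_i^2$, with $CM^2\alpha^{-4}$ in place of $M$. Let $a_1,Z_1,T_1$ be the resulting data. Put $Z=Y\times Z_1$, with squared norm $\fb(y)+\|z\|_{Z_1}^2$, and
$$a=a_1/t^2,\qquad T(x,(y,z))=T_1\big(\sqrt t\,Xx+ty,\ tz\big).$$
With this factor and these coordinates, the two model forms of Theorem \ref{lattice} become the polarizations of
$$\fb(y)+\|z\|_{Z_1}^2+\sum_{i\in S}d_i'\,(Xx+\sqrt t\,y)_i^2\qquad\text{and}\qquad\sum_{i\in S}(Xx+\sqrt t\,y)_i^4 .$$
For $P^l$ we take $t^{3/2}$ times the function attached to the $l$-th terminal. By \eqref{centre} and \eqref{prop}, the load robustly realizes $A$ with error at most
$$M^C\big(\alpha^8+\alpha^{-4}\sqrt t+t^{-1}e^{-L/4}\big).$$
Choose first $\alpha$ and then $t$ rational and comparable to suitable fixed negative powers of $M$. Then take $L$ of order $\log M$, with a large constant. The error and $a$ are now at most $1/M$, and all the other bounds are powers of $M$.

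\emph{Step 4: computation.} The displacement is given by \eqref{load}, and $s\le M^C$. We may choose $\zeta$ and all the cut-offs as explicit functions; on the square, $\chi$ is a product of two one-dimensional cut-offs. The only implicit constants are $\lambda,b_0,\kappa$, and they do not depend on $A$ or $M$. They come from \eqref{ode}, a regular Sturm--Liouville problem on a fixed interval with Bessel boundary conditions, of which $\lambda$ is a simple eigenvalue. Shooting, bisection and quadrature give them within $\varepsilon M^{-C}$ in polynomial time.
\end{proof}

A realization controls all the equilibria of the plate, and in particular its global minimum.

\begin{thm}\label{global}
Let $M\ge1$ be a bound for $n$, $|p|$ and the operator norm $\|A\|$. Suppose that an in-plane load $\delta$-realizes $A$, with $\delta\le(72M^3)^{-1}$. Complete it to a load $f$ by setting $P=\sum_ip_iP^i$. Then every critical point $\xi$ of $F\circ T$ satisfies $\|\xi\|^2\le36M^3$, and
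$$\big|a\big(\cE(f)-\cE_0(f)\big)-\min g_{A,p}\big|\le400M^6\delta .$$
\end{thm}

\begin{proof}
Let $\xi=(x,z)$ be critical and put $Q=a\cQ(T\xi,T\xi,T\xi,T\xi)\ge0$. Testing the equation with $\xi$ gives $a\cA(T\xi,T\xi)+Q=p\cdot x$. Since $a\cA(T\xi,T\xi)\ge\frac12\|\xi\|^2-2M|x|^2$, we have
$$\tfrac12\|\xi\|^2+Q\le3M\max(1,|x|^2).$$
If $|x|\le1$, the first assertion follows. Otherwise $\|\xi\|^2\le6M|x|^2$, and
$$3M|x|^2\ge Q\ge|x|^4/M-36M^2\delta|x|^4\ge|x|^4/(2M).$$
So $|x|^2\le6M^2$ and $\|\xi\|^2\le36M^3$. The same bound holds for the minimizers of $g_{A,p}(x)+\frac12\|z\|_Z^2$. On this ball, that function differs from $aF\circ T$ by at most $(18M^3+324M^6)\delta$.
\end{proof}

\begin{cor}\label{ising}
Let $M\ge2$, and let $G$ be a symmetric $n\times n$ matrix with $n,\|G\|\le M$. For $|p|\le M$, put $\cI_p(\sigma)=\frac12G\sigma\cdot\sigma-p\cdot\sigma$. There are loads $f_p\in C_c^\infty$, affine in $p$ and with in-plane part independent of $p$, and numbers $a>0$ and $\Lambda\ge10^6M^6$, such that $\|f_p\|_{C^1}\le M^C$ and
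$$\Big|\cE(f_p)-\cE_0(f_p)+\frac n{4a}-\Lambda\min_{\sigma\in\{\pm1\}^n}\cI_p(\sigma)\Big|\le\frac\Lambda{100}.$$
This inequality survives a change of the in-plane part by at most $1$ in $L^2$.
\end{cor}

\begin{proof}
Let $\mu=10^{-4}M^{-4}$ and $A=-I+\mu G$, so that
$$g_{A,\mu p}(x)+\frac n4=\frac14\sum_i(x_i^2-1)^2+\mu\,\cI_p(x).$$
Write $x=\sigma+y$, where $\sigma_i=\pm1$ is the sign of $x_i$. Then $(x_i^2-1)^2\ge y_i^2$ and $\cI_p(x)\ge\cI_p(\sigma)-2M^2|y|-\frac M2|y|^2$. Hence
$$\mu\min_\sigma\cI_p-8\mu^2M^4\le\min g_{A,\mu p}+\frac n4\le\mu\min_\sigma\cI_p .$$
Apply Theorem \ref{real} with $10^{10}M^{10}$ in place of $M$, then Theorem \ref{global}, and put $\Lambda=\mu/a$.
\end{proof}

\section{The complexity of the primal problem}

In this section $\Omega=(-\frac12,\frac12)^2$ and $\nu$ is a fixed rational number. A \emph{grid load of size $K$} is an in-plane load that is constant on each cell of the uniform $K\times K$ grid, with integer components in $[-K,K]$. It is given as a list of $2K^2$ integers. Thus the magnitude and the resolution of the load are both bounded by the length of the input.

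\begin{thm}\label{NP}
For grid loads the following hold.
\begin{enumerate}
\item Given $f$ and an integer $E$, it is NP-hard to distinguish $\cE(f)\le E-1$ from $\cE(f)\ge E+1$.
\item Suppose that some system of certificates, of polynomial length and checkable in polynomial time, proves only true inequalities $\cE(f)\ge E$, and proves this inequality whenever $\cE(f)\ge E+1$. Then $\mathrm{NP}=\mathrm{coNP}$.
\item For each $\varrho\in[1,3)$, it is NP-hard to compute a number between $\cB(f)/\varrho$ and $\cB(f)$.
\end{enumerate}
\end{thm}

\begin{proof}
We first round a load supplied by Theorem \ref{real}. Take $K$ polynomial in $M$ and at least $1000$ times the bound on its $C^1$ norm. Evaluate the load within $1/100$ at the centre of each cell and round to integers. The result is a grid load of size $K$ at $L^2$ distance less than $1$. By robustness it realizes the same matrix.

It is NP-complete to decide whether a graph with $n$ vertices and $m$ edges has a cut with at least $k$ edges \cite{GJS}. For its adjacency matrix $G$, the minimum of $\cI_0$ is at most $m-2k$ if such a cut exists, and at least $m-2k+2$ otherwise. Apply Corollary \ref{ising} with $p=0$ and $M=\max(n,C)$, and let $f$ be the rounded load.

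Let $v^0$ be the displacement that belongs to the load before rounding. Then $0\le J_f(v^0,0)-\cE_0(f)\le C$. The integrand of $J_f(v^0,0)$ is explicit, with a polynomially bounded Lipschitz constant on each cell. So Riemann sums give $\cE_0(f)$ within $\Lambda/100$ in polynomial time. We can therefore compute an integer $E$ within $\Lambda/10$ of
$$\cE_0(f)-\frac n{4a}+\Lambda(m-2k+1).$$
If the cut exists, $\cE(f)\le E-\Lambda/2$. If not, $\cE(f)\ge E+\Lambda/2$. This proves item 1. The system in item 2 would certify the absence of the cut, which proves item 2.

For item 3 we use the theorem of Guruswami, Raghavendra, Saket and Wu \cite{GRSW}. It states that, for fixed $2<p<\infty$ and symmetric matrices $G$ with zero diagonal, the number
$$\Opt_p(G)=\max\Big\{Gx\cdot x:\ \sum_i|x_i|^p\le1\Big\}$$
is NP-hard to approximate within any constant factor smaller than the squared $L^p$ norm of a standard Gaussian variable. For $p=4$ this threshold is $\sqrt3$.

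Normalize $G$ so that $\max|G_{ij}|=1$. Then $\Opt_4(G)\ge\sqrt2$ and $\|G\|\le n$. Minimizing along rays gives $\min g_{-G,0}=-\frac14\Opt_4(G)^2$. For fixed $\varepsilon>0$, Theorems \ref{real} and \ref{global} produce in polynomial time a grid load with
$$\big|4a\,\cB(f)-\Opt_4(G)^2\big|\le\varepsilon .$$
If $\varepsilon$ is small enough, an approximation of $\cB(f)$ within $\varrho<3$ yields one of $\Opt_4(G)$ within a constant smaller than $\sqrt3$.
\end{proof}

\section{Lower bounds for dual formulations}

We return to an arbitrary $\Omega$ and $\nu$. Nothing in this section depends on a conjecture from complexity theory.

A \emph{semidefinite dual formulation of order $r$} is an affine map $(f,E,y)\mapsto\cM(f,E,y)$ into the symmetric $r\times r$ matrices. Here $f\in C_c^\infty(\Omega;\R^3)$, $E\in\R$, and $y$ is a finite list of dual variables. Its value is
$$\cD_\cM(f)=\sup\{E:\ \cM(f,E,y)\succeq0\text{ for some }y\}.$$

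Every Galerkin discretization of \eqref{dual} is of this type. Indeed, $\inf_u\mathcal L_f(u,N)\ge E$ means that, for some $t\ge\frac12\int H^{-1}N:N$, the quadratic polynomial
$$u\mapsto\int_\Omega\Big(N:\gamma(u)+\frac12|D^2w|^2\Big)-\langle u,f\rangle_{L^2}-t-E$$
is non-negative. Both conditions are linear matrix inequalities in $(f,E,N,t)$. The definition also covers the bounds obtained by writing a discretization of $J_f-E$ as a sum of squares.

\begin{thm}\label{SDP}
There is $c>0$ with the following property for all large $K$. If a semidefinite dual formulation of order $r$ satisfies
$$|\cD_\cM(f)-\cE(f)|\le1\quad\text{for all }f\in C_c^\infty(\Omega;\R^3)\text{ with }\|f\|_{C^1}\le K,$$
then $r\ge\exp(K^c)$.
\end{thm}

\begin{proof}
\emph{Step 1: a matrix of large semidefinite rank.} The semidefinite rank of a matrix is the least $r$ such that its entries can be written as $\tr(X_iY_j)$, with $X_i,Y_j\succeq0$ of order $r$. Let $\mathbb E$ denote the mean over $\{0,1\}^m$. A pseudo-density of degree $d$ is a function $D$ on $\{0,1\}^m$ with $\mathbb ED=1$ and $\mathbb E(Dg^2)\ge0$ whenever $\deg g\le d/2$. We use two results of Lee, Raghavendra and Steurer \cite[Sections 3 and 5]{LRS}.

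(a) Let $\varphi:\{0,1\}^m\to[0,1]$ and $0<\varepsilon\le1$. Suppose that $\mathbb E(D\varphi)<-\varepsilon$ for a pseudo-density $D$ of degree $d$. For $k\ge2m$, consider the matrix with entries $\varphi(\beta|_I)$, indexed by the $m$-element sets $I\subset\{1,\dots,k\}$ and by $\beta\in\{0,1\}^k$. Its semidefinite rank is at least
$$\Big(\frac{c\,\varepsilon k}{d\,m^2\|D\|_\infty\log k}\Big)^{d/4}\Big(\frac\varepsilon{\|D\|_\infty}\Big)^{3/2}\sqrt{\mathbb E\varphi},$$
where $c>0$ is an absolute constant.

(b) For odd $m\ge3$ there is a pseudo-density $D$ of degree $m$, going back to Grigoriev, with $\|D\|_\infty\le m^{3/2}$ and $\mathbb E\big(D\,(\sum_i\beta_i-m/2)^2\big)=0$.

Take $\varphi=m^{-2}\big((\sum_i\beta_i-m/2)^2-\frac18\big)$, $\varepsilon=1/(9m^2)$ and $k=m^7$. For large odd $m$ it follows that the matrix
\begin{equation}\label{slack}
\Big(\big(\textstyle\sum_{i\in I}\beta_i-m/2\big)^2-\frac18\Big)_{I,\beta}
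\end{equation}
has semidefinite rank at least $2^m$.

\emph{Step 2: the loads.} Consider $n=k(k+1)/2$ variables $\beta_i,\beta_{ij}\in\{0,1\}$, where $i<j$. Call $\beta\in\{0,1\}^n$ \emph{consistent} if $\beta_{ij}=\beta_i\beta_j$ for all $i<j$. The standard penalty
$$\Xi(\beta)=\sum_{i<j}\big(\beta_i\beta_j-2\beta_{ij}(\beta_i+\beta_j)+3\beta_{ij}\big)$$
vanishes at consistent points and is at least $1$ at the others. So, for $\tau\in[-m,m]^n$,
$$\min_\beta\big(2mn\,\Xi(\beta)+\tau\cdot\beta\big)=\min_{\beta\text{ consistent}}\tau\cdot\beta=:\omega(\tau).$$
Substitute $\beta=(1+\sigma)/2$. The quadratic part of the function on the left does not depend on $\tau$, and its other terms are affine in $\tau$. Corollary \ref{ising} gives loads $f_\tau$, affine in $\tau$, with $\|f_\tau\|_{C^1}\le m^C$. They have the same in-plane part, so $\cE_0(f_\tau)$ is constant.

Let $m$ be the largest odd integer with $m^C\le K$. By the corollary and the hypothesis, there is an affine function $\ell$ such that
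\begin{equation}\label{close}
|\cD_\cM(f_\tau)-\ell(\tau)-\Lambda\,\omega(\tau)|<\Lambda/16\qquad(\tau\in[-m,m]^n).
\end{equation}

\emph{Step 3: factorization.} Let $\Sigma$ be the set of $(\tau,t,E,y)$ that satisfy
$$\cM(f_\tau,E,y)\succeq0,\qquad \ell(\tau)+\Lambda t\le E,\qquad \tau\in[-m,m]^n .$$
This is one linear matrix inequality $\cM'\succeq0$ of order $r+2n+1$. For each consistent $\beta$, the affine function $s_\beta=\tau\cdot\beta+\frac1{16}-t$ is non-negative on $\Sigma$, by \eqref{close}.

Restrict the variables to the affine hull of $\Sigma$, and compress $\cM'$ to its range at a relative interior point. The inequality still describes $\Sigma$, and it is now strictly feasible. Semidefinite duality gives
$$s_\beta=\tr(Y_\beta\cM')+c_\beta\quad\text{on }\Sigma,\qquad\text{with }Y_\beta\succeq0,\ c_\beta\ge0 .$$
Hence the matrix of the values of the $s_\beta$ at any points of $\Sigma$ has semidefinite rank at most $r+2n+2$.

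For each $I$, choose $\tau_I$ with $\tau_I\cdot\beta=(\sum_{i\in I}\beta_i-m/2)^2-m^2/4$ at consistent points. Its entries are $0$, $2$ or $1-m$, and $\omega(\tau_I)=(1-m^2)/4$. By \eqref{close}, $\Sigma$ contains a point with $\tau=\tau_I$ and $t=\omega(\tau_I)-\frac1{16}$. The values of the $s_\beta$ at these points form exactly the matrix \eqref{slack}. Thus $r+2n+2\ge2^m$. Since $n\le m^{14}$ and $m$ is comparable to $K^{1/C}$, the theorem follows.
\end{proof}

For the principle \eqref{dual}, the loss can exceed the buckling energy itself, before any discretization.

\begin{thm}\label{gap}
For each $\varrho<3$ there is an in-plane load $f\in C_c^\infty$ such that
$$\cE_0(f)-\cD(f)\ge\varrho\,\cB(f),\qquad \cB(f)>0 .$$
\end{thm}

\begin{proof}
Let $P=0$ and $w_1,\dots,w_m\in W_0^{2,2}(\Omega)$. Bound $\inf_u\mathcal L_f(u,N)$ by the mean of $\mathcal L_f$ at the points $(v,\sqrt m\,w_j)$. Maximize this mean in $N$, and then minimize in $v$ as in \eqref{split}. We obtain
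\begin{equation}\label{mix}
\cD(f)-\cE_0(f)\le\frac12\sum_j\cA(w_j,w_j)+\frac14\sum_{j,k}\cQ(w_j,w_j,w_k,w_k).
\end{equation}

On $\R^m$, the polynomial $|y|^4$ is a multiple of the mean of $(b\cdot y)^4$ over unit vectors $b$. By Carath\'eodory's theorem there are $b_1,\dots,b_n\in\R^m$ with $\sum_i(b_i\cdot y)^4=|y|^4$. Averaging over a standard Gaussian $y$ gives $\sum_i|b_i|^4=m(m+2)/3$.

Let $Xy=(b_i\cdot y)_i$, an injective map into $\R^n$. Write $x=Xy+x'$, with $x'$ orthogonal to the range of $X$, and define $Ax\cdot x=-|y|^2+\Lambda|x'|^2$. The functions $g_{A,0}$ are coercive and increase with $\Lambda$. So, as $\Lambda\to\infty$,
$$\min g_{A,0}\to\min_y\Big(\frac14|y|^4-\frac12|y|^2\Big)=-\frac14 .$$
Fix a large $\Lambda$ and let $f$ be a load that $\delta$-realizes $A$. As $\delta\to0$, Theorem \ref{global} gives $a\cB(f)\to-\min g_{A,0}$. Let $e_j$ be the standard basis of $\R^m$. With $w_j=t\,T(Xe_j,0)$ and $t^2=3/(m+2)$, inequality \eqref{mix} gives
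$$a\big(\cD(f)-\cE_0(f)\big)\le-\frac{mt^2}2+\frac{m(m+2)t^4}{12}+o(1)=-\frac14\cdot\frac{3m}{m+2}+o(1).$$
It suffices to choose $m$ large, then $\Lambda$ large, and then $\delta$ small.
\end{proof}

\section{The critical points of the primal formulation}

Our last theorem prescribes the entire set of equilibria, and its dependence on finitely many transverse loads.

\begin{thm}\label{univ}
Let $B\subset\R^m$ and $B'\subset\R^d$ be the closed unit balls, where $d=0$ is allowed. Let $g(x,\tau)$ be smooth on $\R^m\times\R^d$, with $x\cdot\nabla_xg>0$ on $\partial B\times B'$. Let $k\ge2$ and $\varepsilon>0$.

There are loads $f_\tau\in C_c^\infty$, affine in $\tau$ and with a fixed in-plane part, a number $a>0$, a polynomial $c(\tau)$ and a smooth map $u:B\times B'\to U$, such that
$$\tilde g(x,\tau)=aJ_{f_\tau}(u(x,\tau))+c(\tau)$$
has the following properties.
\begin{enumerate}
\item $\|\tilde g-g\|_{C^k(B\times B')}<\varepsilon$.
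\item For each $\tau\in B'$, the map $u(\cdot,\tau)$ is a bijection from the critical points of $\tilde g(\cdot,\tau)$ onto the set of all critical points of $J_{f_\tau}$.
\item Near each of these points there are smooth coordinates $(x,\zeta)$ on $U$, depending smoothly on $\tau$, in which $aJ_{f_\tau}+c(\tau)=\tilde g(x,\tau)+\frac12\|\zeta\|^2$.
\end{enumerate}
\end{thm}

\begin{proof}
\emph{Step 1: one variable.} Let $W(t)=\max_y(ty-y^2/2-y^4/4)$ and $V=W''$. Then $V(t)=1/(1+3y^2)$, where $y+y^3=t$. So $V$ is even and decreases to $0$ on $[0,\infty)$. Its derivatives of positive order are integrable and tend to $0$ at infinity.

Let $\mathcal R$ be the class of functions obtained from a quadratic polynomial by subtracting finitely many terms $c\,W(\lambda t+b)$ with $c>0$. We claim that $\cos t$ is a limit in $C^\infty_{loc}$ of functions $h\in\mathcal R$ that satisfy, with one constant $C_1$,
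\begin{equation}\label{mono}
h'(t)-h'(t')\ge-C_1\qquad\text{for all }t\ge t' .
\end{equation}

As $V'$ is odd and non-zero, there is $\omega>0$ with $c_\omega=\int V'(b)\sin\omega b\,db\ne0$. For $R\in(2\pi/\omega)\mathbb N$, put
$$h_R(t)=\frac{t^2}2\int_{-R}^RV(b)\,db-\int_{-R}^RW(t-b)(1+\cos\omega b)\,db .$$
Two integrations by parts give $h_R'=k_1+k_2$, where
$$k_1(t)=t\int_{-R}^RV(b)\,db-\int_{-R}^RW'(t-b)\,db,\qquad k_2(t)=-\frac1{\omega^2}\int_{-R}^RV'(t-b)(1-\cos\omega b)\,db .$$
We have $k_1'=\int_{-R}^RV-\int_{t-R}^{t+R}V\ge0$. Also $k_1(0)=k_1'(0)=0$ and $k_1''=V(t-R)-V(t+R)$, so $k_1\to0$ in $C^\infty_{loc}$ as $R\to\infty$. Next, $|k_2|\le4/\omega^2$ and $k_2\to c_\omega\omega^{-2}\sin\omega t$ in $C^\infty_{loc}$.

Concentrate the measure $(1+\cos\omega b)\,db$ at one point in each interval of a fine partition of $[-R,R]$. Because $V$ is bounded, the change in $h_R'$ is uniformly small on $\R$. The change in $h_R$ is also small in $C^\infty_{loc}$. An affine change of $t$, a positive factor and an additive constant now give the claim.

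\emph{Step 2: a quartic model.} We may assume $g\le0$ near $B\times B'$. Let $\chi(|x|)$ be a non-increasing cut-off, equal to $1$ on $B$ and supported in a slightly larger ball. Let $\chi_1$ be smooth, with $\chi_1=0$ on $[0,1]$, $\chi_1'>0$ on $(1,\infty)$, and $\chi_1(t)=t^2/2$ for $t\ge2$. Then $g_1=\chi g+\chi_1(|x|)$ equals $g$ on $B\times B'$, and $x\cdot\nabla_xg_1>0$ for $|x|\ge1$, $\tau\in B'$. On $\R^m\times B'$ we can write $g_1=\frac12|x|^2+G$, with $G\in C_c^\infty(\R^{m+d})$.

Riemann sums of the Fourier inversion formula approximate $G$ in $C^\infty_{loc}$ by sums $\sum_jc_j\cos(\xi_j\cdot(x,\tau)+t_j)$, in which $c_j>0$ and $\sum_jc_j|\xi_j|$ stays bounded. Given such a sum, take $h$ from Step 1 close to the cosine, take $\mu>0$ small, and put
$$g_2(x,\tau)=\frac12|x|^2+\frac\mu4\sum_ix_i^4+\sum_jc_j\,h\big(\xi_j\cdot(x,\tau)+t_j\big).$$
We may assume $|h'|\le2$ at the points $\xi_j\cdot(0,\tau)+t_j$, $\tau\in B'$. Then \eqref{mono} gives $x\cdot\nabla_xg_2\ge|x|^2-C_2|x|$, where $C_2$ does not depend on the accuracy of these approximations. So, by approximating well on $\{|x|\le C_2+1\}\times B'$, we can fix $g_2$ with
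\begin{equation}\label{g2}
\|g_2-g\|_{C^k(B\times B')}<\varepsilon,\qquad x\cdot\nabla_xg_2>0\quad\text{for }|x|\ge1,\ \tau\in B' .
\end{equation}

Introduce a new variable for each term $-cW(t)=\min_yc\,(y^2/2+y^4/4-ty)$ of $g_2$. This gives $g_2(x,\tau)=\min_y\Psi(x,y,\tau)$, with $\Psi$ uniformly convex in $y$. After a rescaling of each coordinate of $(x,y)$, the function $\Psi$ is $g_{A,p(\tau)}$ plus a polynomial in $\tau$. Here $A$ is fixed and $p$ is affine.

\emph{Step 3: the plate.} Take a load that $\delta$-realizes $A$, and put $P=\sum_ip_i(\tau)P^i$. Write $Y=(y,z)$. Up to a polynomial in $\tau$, the function $aF\circ T$ becomes a function $\Psi_\delta(x,Y,\tau)$ that differs from $\Psi_0=\Psi+\frac12\|z\|_Z^2$ by a quadratic and a quartic form of norm $O(\delta)$.

By Theorem \ref{global}, for small $\delta$ all the critical points of $\Psi_\delta(\cdot,\cdot,\tau)$, $\tau\in B'$, lie in a fixed set $\{|x|\le R_1,\ \|Y\|<R_2\}$ with $R_1\ge1$. Enlarge $R_2$ so that the minimizers of $\Psi_0(x,\cdot,\tau)$ have norm at most $R_2-1$ when $|x|\le R_1$. For small $\delta$, the function $\Psi_\delta(x,\cdot,\tau)$ is uniformly convex on $\{\|Y\|\le R_2\}$ and has there a unique critical point $Y_\delta(x,\tau)$, which is interior.

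By the implicit function theorem, $Y_\delta$ is smooth, and $\tilde g=\Psi_\delta(x,Y_\delta,\tau)$ tends to $g_2$ in $C^k(\{|x|\le R_1\}\times B')$ as $\delta\to0$. The critical points of $\Psi_\delta$ are exactly the points $(x,Y_\delta)$ with $\nabla_x\tilde g=0$. By \eqref{g2}, none has $|x|\ge1$ when $\delta$ is small.

Let $w$ be the deflection with coordinates $(x,Y_\delta(x,\tau))$, and put $u(x,\tau)=(v_w,w)$. Items 1 and 2 follow from \eqref{split}. Item 3 is the Morse lemma with parameters, applied in the variables $(Y,v-v_w)$, in which the Hessian is positive definite.
\end{proof}

\begin{cor}
\begin{enumerate}
\item Let $(n_j)_{j\ge0}$ be non-negative integers. There is a load whose equilibria are all non-degenerate, with exactly $n_j$ of Morse index $j$, if and only if $\sum_jn_jt^j=1+(1+t)Q(t)$ for a polynomial $Q$ with non-negative integer coefficients.
\item Let $g_0$ be a finitely determined germ with a critical point at $0\in\R^m$. There are a smooth load and an equilibrium near which a positive multiple of the energy is, in smooth coordinates, $g_0(x)+\frac12\|\zeta\|^2$ plus a constant. Finitely many transverse loads unfold this singularity versally.
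\end{enumerate}
\end{cor}

\begin{proof}
The gradient of $F$ is a compact perturbation of the identity. By \eqref{coer}, $F$ is coercive and its critical set is bounded. So $F$ satisfies the Palais--Smale condition, and if its critical points are non-degenerate there are finitely many. The identity in item 1 is then the Morse relation for a contractible space \cite{Ch}.

Conversely, start from $|x|^2$ on $\R^m$, with $m>\deg Q$. Insert in the interior of $B$ as many pairs of non-degenerate critical points of indices $j,j+1$ as the coefficient of $t^j$ in $Q$ prescribes \cite[Lemma 8.2]{Mi}. Then apply Theorem \ref{univ} with $d=0$, $k=2$ and $\varepsilon$ small.

For item 2, let $g_0$ be $k$-determined. With a cut-off $\chi$ equal to $1$ near $0$ and of small support, put
$$g(x,\tau)=\chi(x)\Big(g_0(x)+\sum_{1\le|\alpha|\le k}\tau_\alpha x^\alpha\Big)+(1-\chi(x))|x|^2 .$$
Apply Theorem \ref{univ} with $k+1$ derivatives. The map that sends $\tau$ to the $k$-jet of $\tilde g(\cdot,\tau)$ at $0$, without its constant term, is $C^1$ close to the translation by the jet of $g_0$. Hence it takes that jet as a value at some interior point $\tau^*$, where its derivative is invertible. By determinacy, $\tilde g(\cdot,\tau^*)$ is right equivalent to $g_0$ plus a constant.

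The germs $\partial_{\tau_\alpha}\tilde g(\cdot,\tau^*)$ and the constants span all $k$-jets. The Jacobian ideal of a $k$-determined germ contains every germ with zero $k$-jet. So the unfolding is infinitesimally versal, and therefore versal \cite{Ma}.
\end{proof}

\section{Conclusion}

Loads alone make one homogeneous clamped plate reproduce arbitrary quartic spin models at polynomial cost. For this reason the positivity hypothesis in the concave duality principles cannot be removed while keeping them tractable. Short certificates of the minimum energy for all loads would imply $\mathrm{NP}=\mathrm{coNP}$, and semidefinite formulations of polynomial order are excluded unconditionally.

These are statements about the worst load, and they leave room for efficient exact principles on restricted classes of loads. We have not proved that the factor $3$ in Theorems \ref{NP} and \ref{gap} is optimal. In particular, we leave open whether $(\cE_0-\cD)/\cB$ is bounded over all in-plane loads that cause buckling.

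\end{document}
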